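# The Sonnenschein–Mantel–Debreu Theorem for Excess Demand Correspondences: Zonotopes, Selections and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gale–Nikaido–Debreu lemma takes an excess demand correspondence as its primitive. We ask which such correspondences come from consumers, on a compact convex set of strictly positive prices. If finitely many consumers obey Walras' law and the weak axiom, their convexified aggregate excess demand is a zonotope at almost every price. The Sonnenschein–Mantel–Debreu theorem therefore fails for correspondences with three or more goods. We give a necessary and sufficient condition for a continuous convex-valued correspondence to be the excess demand of finitely many classical consumers. We show that it is a uniform limit of such excess demands exactly when its values are zonoids. There are three further applications. Slutsky symmetry survives aggregation in smooth, pairwise non-parallel edges of the excess demand set, and with four or more goods this separates Shafer's non-transitive consumer from all finite classical economies. With transitive but incomplete preferences, every continuous convex-valued correspondence obeying Walras' law is a uniform limit of excess demands. With three or more goods, an upper semi-continuous one need not have a selection that is the aggregate of finitely many upper semi-continuous, convex-valued individual excess demands.

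*Mathematics Subject Classification Numbers:* 91B50, 91B42, 52A21, 54C60

*Journal of Economic Literature Classification Numbers:* C62, D11, D51

*Running Title:* The SMD Theorem for Correspondences

**Contents.** 1 Introduction. 2 The Mathematical Contribution. 3 Applications to Walrasian Equilibrium Theory. 4 Open Questions and Alternative Directions. 5 Bibliography.

> *Anything Goes: The Sonnenschein–Mantel–Debreu Theorem*
>
> Mas-Colell, Whinston and Green (1995), title of Section 17.E

## 1 Introduction

The excess demand approach to Walrasian equilibrium begins by forgetting the consumers. It keeps a correspondence from prices to net trades, together with Walras' law and a continuity postulate, and deduces that markets clear. For single-valued excess demand, Sonnenschein (1972, 1973), Mantel (1974) and Debreu (1974) showed that nothing is lost in this step. Away from zero prices, every continuous function obeying Walras' law comes from utility-maximizing consumers. But the Gale–Nikaido–Debreu (GND) lemma is a statement about correspondences, and its recent versions lean further on set-valuedness. He and Yannelis (2017) and Cornet (2020) ask only for upper semi-continuous (usc) convex-valued local selections.

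Khan and Uyanık (2020) put three things side by side:

- selections as the substance of the continuity postulate;
- the observation that individual demands may jump so long as the aggregate behaves well;
- Shafer's (1974) non-transitive consumer, whose demand they keep single-valued by strong convexity.

Read together, these prompt a question. *Is a well-behaved excess demand correspondence, or at least some selection of it, the excess demand of an economy? If not, which axiom on preferences stands in the way?*

With two goods the answer is yes. With three or more it is no, because aggregation does not erase the shape of the excess demand set. At almost every price, a consumer who obeys the weak axiom can only be undecided about *how much* of one net trade to carry out. A finite economy therefore demands a sum of segments, that is, a zonotope. A triangle at every price is impossible, however many consumers there are.

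For continuous correspondences we turn this restriction into a characterization, both exact and approximate. Completeness and transitivity can both be dropped from existence theory (Mas-Colell 1974; Gale and Mas-Colell 1975), and neither leaves any mark on an aggregate excess demand function. We find that each leaves its own mark on an aggregate correspondence, transitivity doing so when there are at least four goods.

The paper has two parts. The theory, in Section 2, consists of the restriction and of a necessary and sufficient condition. The applications, in Section 3, concern approximation, Shafer's consumer, incomplete preferences and usc selections. Prices are bounded away from zero throughout. With three or more goods we do not characterize the correspondences that are usc without being continuous; for these we have a necessary condition and a counterexample.

## 2 The Mathematical Contribution

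We first fix the objects and recall what is known. We then describe the excess demand of a single classical consumer, and finally aggregate.

### 2.1 The Conceptual Antecedents: Sonnenschein–Mantel–Debreu

There are $m\ge2$ goods. Let $\mathbf 1=(1,\dots,1)$, $\Delta=\{p\gg0:p\cdot\mathbf 1=1\}$ and $H=\mathbf 1^\perp$. Fix a compact convex set $\Pi\subset\Delta$ with non-empty interior. Interiors, Lebesgue measure and gradients on $\Pi$ refer to the price hyperplane, so gradients lie in $H$. Distances between sets are Hausdorff distances.

Write $\bar z$ for the orthogonal projection of $z$ on $H$. For $p\in\Delta$, the map $L_pw=w-(p\cdot w)\mathbf 1$ is an isomorphism of $H$ onto $p^\perp$, with inverse $z\mapsto\bar z$. We have
$$q\cdot z=(q-p)\cdot\bar z\qquad\text{for } p,q\in\Delta,\ z\in p^\perp. \tag{1}$$

**Definition 1.** An **abstract excess demand** is an usc correspondence $\zeta:\Pi\twoheadrightarrow\mathbb R^m$ with non-empty, compact, convex values that obeys Walras' law, $\zeta(p)\subseteq p^\perp$. It is **continuous** if it is continuous in the Hausdorff distance.

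A **consumer** is an endowment $\omega\in\mathbb R^m_+$ and an irreflexive relation $\succ$ on $\mathbb R^m_+$. Her excess demand $d(p)$ consists of the vectors $x-\omega$ for which $x$ is $\succ$-maximal in the budget set $\{x\ge0:p\cdot x\le p\cdot\omega\}$. An **economy** is a finite family of consumers. It **generates** the correspondence $D=\sum_i d_i$ on $\Pi$.

**Definition 2.** A consumer is

(i) **classical** if $\succ$ is represented by a continuous, quasi-concave, strictly increasing utility;

(ii) a **Shafer consumer** if $\succ$ is the asymmetric part of a complete, closed, strictly monotone relation $\succcurlyeq$ with convex upper sections, such that $y\succcurlyeq x$ and $y'\succ x$ imply $ty+(1-t)y'\succ x$ for $0\le t<1$;

(iii) a **Pareto consumer** if there are finitely many classical utilities $u_j$ such that $y\succ x$ exactly when $u_j(y)>u_j(x)$ for all $j$.

Class (ii) gives up transitivity. It relaxes Shafer's strong convexity so that demand can be set-valued. Class (iii) keeps the transitivity of $\succ$ and gives up completeness. Classical consumers belong to both classes.

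The excess demand of a Shafer consumer is an abstract excess demand. Non-emptiness is due to Sonnenschein (1971), and the other properties are routine. It also satisfies the **weak axiom**
$$z\in d(p),\quad z'\in d(q),\quad p\cdot z'<0\quad\Longrightarrow\quad q\cdot z>0. \tag{W}$$
Indeed, let $x=\omega+z$ and $x'=\omega+z'$. If $q\cdot z\le0$, then $x'\succcurlyeq x$. For $t$ near $1$, the bundle $tx'+(1-t)(x+\mathbf 1)$ is then affordable at $p$ and preferred to $x$, which is impossible.

Walras' law and (W) also hold for every complete, transitive, locally non-satiated preference, without continuity or convexity.

**Theorem (Debreu 1974).** *Every continuous function $f:\Pi\to\mathbb R^m$ with $p\cdot f(p)=0$ is generated by $m$ classical consumers with single-valued excess demands.*

The later literature known to us concerns functions; see Shafer and Sonnenschein (1982). McFadden, Mas-Colell, Mantel and Richter (1974) dispense with continuity. Geanakoplos (1984) and Chiappori and Ekeland (2004) give other constructions, the latter through indirect utility. The known restrictions on aggregates require fewer consumers than goods, or observed variation in endowments as in Brown and Matzkin (1996). Ours require neither.

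On the set-valued side, Mas-Colell and Neuefeind (1977) study generic single-valuedness of demand, and Hildenbrand (1981) finds zonoids in the aggregation of production units. We know of no earlier characterization of set-valued aggregate excess demand.

### 2.2 The Individual Consumer: A Rationalization Lemma

Our constructions rest on the following lemma. Its proof uses a nonlinear form of Afriat's (1967) inequalities.

**Lemma 1.** *An abstract excess demand $d$ is generated by one classical consumer if and only if there is a continuous $v:\Pi\to\mathbb R$ such that, for all $p,q\in\Pi$,*
$$z\in d(p),\ q\cdot z\le0\quad\Longrightarrow\quad v(q)>v(p),\ \text{ or }\ v(q)=v(p)\text{ and }z\in d(q). \tag{V}$$

*Proof of Lemma 1.* For necessity, let $v$ be the indirect utility, which is continuous by Berge's theorem. We prove sufficiency in three steps.

*Step 1: a modulus.* The set
$$\Gamma=\{(v(p)-v(q),\,q\cdot z):p,q\in\Pi,\ z\in d(p)\}$$
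is compact. By (V) and Walras' law, each $(s,\tau)\in\Gamma$ has $\tau>0$ if $s>0$, and $\tau\ge0$ if $s=0$. Put
$$\mu(s)=\min\big(\{1\}\cup\{\tau:(s',\tau)\in\Gamma,\ s'\ge s\}\big).$$
Then $\mu$ is non-decreasing and is positive for $s>0$. Also $\min\{\mu(s),0\}\to0$ as $s\uparrow0$. Choose $R$ larger than all first coordinates of $\Gamma$, and define
$$\varphi(s)=\frac1R\int_0^s\mu(r)\,dr\quad(s\ge0),\qquad \varphi(s)=s+\int_1^2\min\{\mu(rs),0\}\,dr\quad(s<0).$$
This is an increasing homeomorphism of $\mathbb R$ with $\varphi(0)=0$, and
$$q\cdot z>\varphi(v(p)-v(q))\qquad\text{whenever } z\in d(p),\ v(p)\ne v(q). \tag{2}$$

*Step 2: a utility.* Choose a compact convex $\Pi'\subset\Delta$ with $\Pi$ in its interior. Let $C=\{y:\pi\cdot y\ge0\text{ for all }\pi\in\Pi'\}$. Every non-zero $y\ge0$ is interior to $C$. Moreover $q\cdot y>0$ for $q\in\Pi$ and $0\neq y\in C$. For $t\in\mathbb R$ define the closed convex set
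$$U_t=\operatorname{co}\{z-\varphi(v(p)-t)\mathbf 1:p\in\Pi,\ z\in d(p)\}+C,$$
and let $G(y,t)=\max\{s:y-s\mathbf 1\in U_t\}$. The function $G(\cdot,t)$ is finite, concave and strictly increasing, and $U_t=\{G(\cdot,t)\ge0\}$.

For $t<t'$, let $\alpha$ and $\beta$ be the minimum and maximum over $p$ of the positive number $\varphi(v(p)-t)-\varphi(v(p)-t')$. Then $U_t+\beta\mathbf 1\subseteq U_{t'}\subseteq U_t+\alpha\mathbf 1$, so
$$\alpha\le G(y,t)-G(y,t')\le\beta.$$
Hence $G(y,\cdot)$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $u(y)$ be its zero. Then $\{u\ge t\}=U_t$, and $\{u\le t\}=\{G(\cdot,t)\le0\}$ is closed. So $u$ is continuous, quasi-concave and strictly increasing.

*Step 3: its demand.* Fix $q\in\Pi$ and $t=v(q)$. By (2) and (V), each point $z-\varphi(v(p)-t)\mathbf 1$ has non-negative value at $q$. If the value is zero, the point equals $z$ and belongs to $d(q)$. Conversely, each element of $d(q)$ is such a point. As $d(q)$ is convex, it follows that
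$$U_t\subseteq\{y:q\cdot y\ge0\},\qquad U_t\cap q^\perp=d(q).$$
If $u(y)>t$, then $y-s\mathbf 1\in U_t$ for some $s>0$, so $q\cdot y>0$. Thus $d(q)$ is exactly the set of maximizers of $u$ on $\{y:q\cdot y\le0\}$. Finally, choose $\omega\ge0$ with $\omega+d(p)\subset\mathbb R^m_+$ for all $p\in\Pi$, and use the utility $x\mapsto u(x-\omega)$. ∎

The lemma recovers Debreu's theorem in the form stated above. Let $e_k$ be the $k$th unit vector and $g_k(p)=e_k-p_kp/|p|^2$. Debreu's decomposition is $f=\sum_k(f_k+\theta p_k)g_k$, with $\theta$ so large that the coefficients are positive. By the Cauchy–Schwarz inequality, the $k$th summand satisfies (V) with $v(p)=-p_k/|p|$.

### 2.3 A Restriction that Survives Aggregation

**Definition 3.** A **zonotope** is a finite Minkowski sum of segments, possibly degenerate. A **zonoid** is a Hausdorff limit of zonotopes. A set of prices is **negligible** if countably many Lipschitz hypersurfaces of the price hyperplane cover it. For $m=2$ this means that it is countable.

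Negligible sets have measure zero. Zonoids are centrally symmetric. In the plane the converse holds, but in higher dimensions it fails, as the octahedron shows; see Bolker (1969) and Schneider (2014, Section 3.5).

The support function of a zonotope is non-differentiable exactly on the hyperplanes orthogonal to its non-degenerate segments. Consequently, *a zonotope determines the directions of its segments*.

**Proposition 1.** *Let $N$ consumers have non-empty-valued excess demands obeying Walras' law and* (W). *Outside a negligible set of prices, each $d_i(p)$ lies on a ray from the origin. At such prices, the closed convex hull of $D(p)$ is a sum of $N$ segments.*

The individual statement is in the spirit of the single-directionality results for quasi-monotone operators of Aussel, García and Hadjisavvas (2009) and Aussel and Eberhard (2013). The covering argument is the one familiar for monotone operators from Zajíček (1978).

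*Proof of Proposition 1.* Fix a consumer. If $d(p)$ lies on no ray, it contains non-zero vectors $z,z'$ that are not positively proportional. There are then an integer $k\geq1$, and a vector $h$ in a fixed countable dense subset of the unit sphere of $H$, such that
$$h\cdot\bar z<-|\bar z|/k,\qquad h\cdot\bar z'>|\bar z'|/k.$$
Let $A(h,k)$ be the set of prices at which $d$ contains such a pair.

Take distinct $p,q\in A(h,k)$, and suppose that $(q-p)/|q-p|$ is within $1/k$ of $h$. By (1), some $z\in d(p)$ has $q\cdot z<0$, and some $z'\in d(q)$ has $p\cdot z'<0$. This contradicts (W). The same holds with $p$ and $q$ exchanged, so
$$|(q-p)\cdot h|\le\Big(1-\frac1{2k^2}\Big)|q-p|.$$
Hence $A(h,k)$ lies in the graph of a Lipschitz function on $H\cap h^\perp$. There are countably many such sets.

At the remaining prices each $d_i(p)$ is a bounded subset of a ray, so its closed convex hull is a segment. For bounded sets, taking closed convex hulls commutes with addition. ∎

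For $m\ge3$ and a triangle $T\subset H$, the continuous abstract excess demand $p\mapsto L_pT$ is thus generated by no such economy.

A continuum of such consumers does not help. Suppose their excess demands are compact-convex-valued, integrably bounded, and jointly measurable in the consumer and the price. By Fubini's theorem, the mean excess demand at almost every price is then an integral of segments, and so a zonoid.

### 2.4 A Necessary and Sufficient Condition for Disaggregation

Not every field of zonotopes is an excess demand, because the segments themselves must be rational.

**Definition 4.** A continuous function $h:\Pi\to\mathbb R^m$ is a **rational edge** if some classical consumer has a single-valued excess demand $g$ on $\Pi$ such that

(i) $h(p)$ is a non-negative multiple of $g(p)$ for every $p$;

(ii) $h(p)=h(q)$ whenever $g(p)=g(q)$.

**Observation 1.** *If $v$ is smooth and strictly convex and $\lambda\ge0$ is continuous, then $h(p)=-\lambda(p)L_p\nabla v(p)$ is a rational edge.*

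To see this, put $g(p)=-L_p\nabla v(p)$. By (1) and strict convexity, $q\cdot g(p)\le0$ and $q\ne p$ imply $v(q)>v(p)$. So $g$ satisfies (V) and is injective, and Lemma 1 applies.

**Proposition 2.** *Let $\zeta$ be a continuous abstract excess demand. The following are equivalent.*

(i) *A classical economy generates $\zeta$.*

(ii) *There are rational edges $h_1,\dots,h_N$ and a continuous function $f$ with $p\cdot f(p)=0$ such that*
$$\zeta(p)=f(p)+\sum_{i=1}^N[0,h_i(p)]\qquad\text{for all }p\in\Pi.$$

*An economy of $N$ consumers yields $N$ edges, and $N$ edges can be realized with $N+m$ consumers.*

The translation $f$ is arbitrary, as in Debreu's theorem. All restrictions fall on the shape of $\zeta(p)$, and they reduce to the rationality of single-valued demands. We need one preliminary fact.

**Lemma 2.** *If a Shafer economy generates a continuous correspondence, then $d_i(p)=[a_i(p),b_i(p)]$ for every $i$ and $p$, where $a_i$ and $b_i$ are continuous and $a_i(p)\in[0,b_i(p)]$.*

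*Proof of Lemma 2.* In each direction, the support functions of the $d_i(p)$ are usc in $p$ and have a continuous sum. So each of them is continuous, and hence each $d_i$ is continuous. By Proposition 1, $d_i(p)$ is a segment on a ray for a dense set of prices, and by continuity for all prices. Its nearest and farthest points from the origin vary continuously. ∎

*Proof of Proposition 2.*

*Sufficiency.* Let $g_i$ be the demand associated with $h_i$, and let $v_i$ be its indirect utility. Put $d_i=[g_i,g_i+h_i]$. Each element of $d_i(p)$ is a positive multiple of $g_i(p)$.

Suppose $z\in d_i(p)$ and $q\cdot z\le0$. Then $q\cdot g_i(p)\le0$. So either $v_i(q)>v_i(p)$, or $v_i(q)=v_i(p)$ and $g_i(q)=g_i(p)$. In the second case $d_i(q)=d_i(p)$. Thus (V) holds, and by Lemma 1 a classical consumer generates $d_i$. Debreu's theorem supplies $m$ further consumers who generate $f-\sum_ig_i$.

*Necessity.* By Lemma 2, $\zeta=\sum_ia_i+\sum_i[0,b_i-a_i]$. Fix a consumer, drop the index, and let $v$ be her indirect utility. We show that $b-a$ is a rational edge with $g=b$.

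We first check that $b$ satisfies (V). Suppose $q\cdot b(p)\le0$ and $v(q)\le v(p)$. By (V) for $d$, we have $v(q)=v(p)$ and $b(p)\in d(q)$. We must show that $b(q)=b(p)$.

If $b(p)\neq0$, then $d(q)$ lies on the ray through $b(p)$. So $p\cdot b(q)=0$, and (V) gives $b(q)\in d(p)$. The two farthest points therefore coincide.

If $b(p)=0$, then (V) shows that $v(p)=v(q)$ is the minimum of $v$. Suppose $b(q)\ne0$. Since $b(q)\notin d(p)=\{0\}$, (V) gives $p\cdot b(q)>0$. Let $r=(1-\varepsilon)q+\varepsilon p$ with $\varepsilon>0$ small. Then $p\cdot b(r)>0$ by continuity, and $r\cdot b(r)=0$, so $q\cdot b(r)<0$. Hence $v(q)>v(r)$, contradicting minimality.

By Lemma 1, $b$ is the excess demand function of a classical consumer. Clearly $b-a$ is a non-negative multiple of $b$. Finally, suppose $b(p)=b(q)$. Then $d(p)$ and $d(q)$ both lie in $p^\perp\cap q^\perp$. Applying (V) in both directions gives $v(p)=v(q)$ and $d(p)=d(q)$, so $a(p)=a(q)$. ∎

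## 3 Applications to Walrasian Equilibrium Theory

We give four applications. The first identifies the closure of the classical excess demands among continuous correspondences. The next two separate the roles of transitivity and completeness. The last returns to selections.

### 3.1 On Approximate Disaggregation

Under approximation the rationality of the edges disappears, and only the geometry of the values remains.

**Proposition 3.** *Let $\zeta$ be a continuous abstract excess demand. The following are equivalent.*

(i) *$\zeta$ is a uniform limit on $\Pi$ of excess demands of classical economies.*

(ii) *$\zeta$ is a uniform limit on $\Pi$ of excess demands of Shafer economies.*

(iii) *Every value of $\zeta$ is a zonoid.*

*For $m=3$, condition* (iii) *says that every value is centrally symmetric.*

*Proof of Proposition 3.* That (i) implies (ii) is immediate.

Assume (ii). Outside a countable union of negligible sets, Proposition 1 shows that $\zeta(p)$ is a limit of zonotopes. These prices are dense and the class of zonoids is closed, so continuity gives (iii).

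Assume (iii) and fix $\varepsilon>0$. By compactness, there are a finite open cover $\{V_j\}$ of $\Pi$ and zonotopes
$$Z_j=c_j+\sum_l[0,w_{jl}]\subset H$$
such that $L_pZ_j$ is within $\varepsilon$ of $\zeta(p)$ for $p\in V_j$. Let $\{\psi_j\}$ be a subordinate partition of unity. Since $\zeta(p)$ is convex, $\sum_j\psi_j(p)L_pZ_j$ is within $\varepsilon$ of $\zeta(p)$ for every $p$.

Put $v_{jl}(p)=\delta|p|^2-w_{jl}\cdot p$ with $\delta>0$. By Observation 1, $-\psi_j(p)L_p\nabla v_{jl}(p)$ is a rational edge. It converges uniformly to $\psi_j(p)L_pw_{jl}$ as $\delta\to0$. Proposition 2 now gives a classical economy whose excess demand is within $2\varepsilon$ of $\zeta$. ∎

Debreu's bound of $m$ consumers has no counterpart for $m\ge3$. Take $k$ pairwise non-parallel vectors $w_l\in H$, the corresponding functions $v_l$ from this proof, and a small $\delta$. The correspondence $\sum_l[0,-L_p\nabla v_l(p)]$ is generated by a classical economy. By Proposition 1, every Shafer economy that generates it has at least $k$ members.

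### 3.2 On Shafer's Non-Transitive Consumer

For smooth edges, the condition of Proposition 2 takes a differential form. Suppose that
$$\zeta(p)=f(p)+\sum_{j=1}^k[0,h_j(p)]. \tag{3}$$
Here $f$ is continuous, the $h_j$ are smooth, and all these functions obey Walras' law. At each price the $h_j(p)$ are assumed non-zero and pairwise non-parallel. Define the **Slutsky form** of the $j$th edge by
$$S_j(p)(u,w)=u\cdot Dh_j(p)w\qquad\text{on}\qquad W_j(p)=H\cap h_j(p)^\perp.$$

**Proposition 4.** *Let $\zeta$ be as in* (3).

(i) *If a Shafer economy generates $\zeta$, then each $S_j(p)$ is semi-definite at every interior price. If the economy is classical, each $S_j(p)$ is also symmetric.*

(ii) *If each $S_j$ is symmetric near an interior price $p^0$ and definite at $p^0$, then $k+m$ classical consumers generate $\zeta$ on a closed ball around $p^0$.*

The sign of the form is immaterial, since $[0,h]=h+[0,-h]$. The cycle in the proof is Ville's; see Hurwicz and Richter (1979). The point here is that it can be applied to an aggregate of arbitrarily many consumers.

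*Proof of Proposition 4.* (i) Fix $j$ and an interior price $p$. A zonotope determines the directions of its segments. So by Lemma 2, some $d_i(p)$ is a non-degenerate segment parallel to $h_j(p)$.

For $q$ near $p$, the segment $d_i(q)$ is non-degenerate, and hence parallel to some $h_l(q)$. By continuity $l=j$. Thus, near $p$, the function $b_i$ is a positive multiple of $h$, where $h$ is $h_j$ or $-h_j$.

Let $u\in W_j(p)$ and $q=p+tu$ with $t>0$ small. Since $q\cdot h(p)=0$, (W) gives $p\cdot h(q)\ge0$. That is, $u\cdot h(p+tu)\le0$. Dividing by $t$ and letting $t\to0$ gives $u\cdot Dh(p)u\le0$.

Now let the economy be classical, and suppose symmetry fails. Choose $u,w\in W_j(p)$ with
$$w\cdot Dh(p)u-u\cdot Dh(p)w=-2\kappa<0,$$
and choose $\nu\in H$ with $\nu\cdot h(p)=1$. Put $c(\theta)=u\cos\theta+w\sin\theta$. The function $c'\cdot Dh(p)c$ has mean $-\kappa$. Hence some smooth $2\pi$-periodic function $s$ satisfies $c'\cdot Dh(p)c+s'=-\kappa$. Along the closed curve $\gamma=p+\varepsilon c+\varepsilon^2s\nu$ we have
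$$h(\gamma)\cdot\gamma'=-\kappa\varepsilon^2+O(\varepsilon^3)<0$$
for small $\varepsilon$. A sufficiently fine inscribed polygon $q_0,\dots,q_n=q_0$ then satisfies $q_{l+1}\cdot h(q_l)<0$ for all $l$. By (V), the indirect utility of consumer $i$ increases strictly around this cycle, which is impossible.

(ii) Change signs, adjusting $f$, so that each $S_j(p^0)$ is negative definite. Symmetry of $S_j$ is the Frobenius condition for the form $\bar h_j\cdot dp$. So near $p^0$ there are smooth functions $\phi$ and $\mu>0$ with $\nabla\phi=-\mu\bar h_j$.

On $W_j(p^0)$ the Hessian of $\phi$ equals $-\mu S_j(p^0)$, which is positive definite. For large $K$, therefore, $v=e^{K\phi}$ has a positive definite Hessian at $p^0$, and it is strictly convex on a small ball. On that ball $h_j$ is a rational edge by Observation 1. Apply Proposition 2 on a ball that works for all $j$. ∎

The symmetry condition is a consequence of transitivity and fails without it. Let $m\ge4$. Choose orthonormal vectors $u_1,\dots,u_4$ with $u_1$ proportional to $\mathbf 1$, and put
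$$J=u_1u_2^{\top}-u_2u_1^{\top}+u_3u_4^{\top}-u_4u_3^{\top}.$$

**Proposition 5.** *For $m\ge4$, the continuous abstract excess demand $\zeta(p)=[Jp,2Jp]$ is generated by one Shafer consumer and by no classical economy.*

The preference below is a skew-symmetric bilinear one in the sense of Fishburn (1982). We extend it by a saddle function, a device in the spirit of Krauss (1985).

*Proof of Proposition 5.* Since $u_2\cdot Jp=-u_1\cdot p\ne0$, the edge $Jp$ never vanishes. For suitable $\alpha$ and $\beta$, the vectors $u=u_3+\alpha u_2$ and $w=u_4+\beta u_2$ lie in $H\cap(Jp)^\perp$. They satisfy $u\cdot Jw=1=-w\cdot Ju$. By Proposition 4, no classical economy generates $\zeta$.

To construct the consumer, take $\Pi'$ as in the proof of Lemma 1 and put $K=\{t\pi:1\le t\le2,\ \pi\in\Pi'\}$. Choose a compact convex $Q\subset\mathbb R^m_{++}$ with $K$ in its interior, and let $\rho(y)=\min_{\pi\in Q}\pi\cdot y$. For $\pi\in K$ we have $\rho(y)\le\pi\cdot y$, with equality only at $y=0$. Define
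$$k(y,y')=\max_{\pi\in K}\min_{\pi'\in K}\big[\pi'\cdot J\pi+\rho(y-J\pi)-\rho(y'-J\pi')\big].$$
The bracket is concave in $(y,\pi)$ and convex in $\pi'$. So $k$ is concave in $y$, and the minimax theorem gives $k(y,y')=-k(y',y)$. Also, $k$ is continuous and strictly increasing in $y$.

Choose $\omega\ge0$ with $\omega+JK\subset\mathbb R^m_+$. Let $x\succcurlyeq x'$ mean $k(x-\omega,x'-\omega)\ge0$. This defines a Shafer consumer.

For $\pi_0,\pi,\pi'\in K$, skew-symmetry of $J$ gives
$$\pi'\cdot J\pi-\rho(J\pi_0-J\pi')\ \ge\ \pi'\cdot J\pi-\pi\cdot J(\pi_0-\pi')=\pi_0\cdot J\pi,$$
with equality at $\pi'=\pi_0$. Therefore
$$k(y,J\pi_0)=\max_{\pi\in K}\big[\pi_0\cdot J\pi+\rho(y-J\pi)\big]\le\pi_0\cdot y, \tag{4}$$
with equality exactly when $y\in JK$. Taking $\pi_0=tp$ shows that $[Jp,2Jp]\subseteq d(p)$.

Conversely, let $y\in d(p)$. Then $0\le k(y,Jp)\le p\cdot y\le0$. So $p\cdot y=0$, and $y=J\pi$ for some $\pi\in K$.

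Let $\xi$ be small with $\xi\cdot Jp\ge0$. Then $\pi'=\frac32p+\xi$ lies in $K$, and $J\pi'$ is affordable at $p$. By (4),
$$0\ge k(J\pi',J\pi)=\pi\cdot J\pi'=-\xi\cdot J\pi.$$
Thus $\xi\cdot Jp\ge0$ implies $\xi\cdot J\pi\ge0$, and so $J\pi=sJp$ for some $s\ge0$. The kernel of $J$ is orthogonal to $\mathbf 1$. Hence $s=\mathbf 1\cdot\pi\in[1,2]$. ∎

### 3.3 On Incomplete Preferences

Proposition 3 shows that dropping transitivity does not enlarge the class of continuous limits. Dropping completeness removes the restriction altogether.

**Proposition 6.** *Every continuous abstract excess demand is a uniform limit on $\Pi$ of excess demands of economies of Pareto consumers.*

*Proof of Proposition 6.* Let $f(p)$ be the point of $\zeta(p)$ nearest to the origin. Then $f$ is continuous, and $K(p)=\zeta(p)-f(p)$ contains $0$. Fix $\varepsilon>0$.

*Step 1: a base utility.* Let $P_p$ be the orthogonal projection on $p^\perp$, and put
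$$y_0(p)=P_p\mathbf 1=\mathbf 1-p/|p|^2.$$
The map $y_0$ is injective. For small $c>0$, it sends $\Pi$ into $O=\{y:y_k<1-c\text{ for all }k\}$. Let $u_0(y)=\sum_kb(y_k)$, where $b$ is smooth, $b'>0$, $b''<0$, and $b(s)=s-s^2/2$ for $s\le1-c$.

*Step 2: perturbations.* Let $z_0\in K(p_0)$. Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $O$, equal to $1$ near $y_0(p_0)$. Make the support so small that $K(p)$ is within $\varepsilon/2$ of $K(p_0)$ whenever $y_0(p)$ lies in it. Put
$$w(y)=\delta\,\chi(y)\arctan\big(z_0\cdot(y-y_0(p_0))/\delta\big).$$
Then $\nabla w(y_0(p_0))=z_0$. Everywhere, $\nabla w$ is within $O(\delta)$ of $[0,z_0]\subseteq K(p_0)$, and it vanishes off the support of $\chi$. So for small $\delta$, the vector $P_p\nabla w(y_0(p))$ is within $\varepsilon$ of $K(p)$ for all $p$.

The graph of $K$ is compact. We can therefore choose finitely many such functions $w_1,\dots,w_r$ so that every $z\in K(p)$ is within $\varepsilon$ of some $P_p\nabla w_j(y_0(p))$. Then
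$$C(p)=\operatorname{co}\{P_p\nabla w_j(y_0(p)):j\le r\}$$
is within $\varepsilon$ of $K(p)$ for every $p$.

*Step 3: replication.* Let $N$ be large and let $w\in\operatorname{co}\{w_j\}$. Then $u_0+w/N$ is strictly concave and strictly increasing, and $y\mapsto P_p(\mathbf 1+\nabla w(y)/N)$ is a contraction. Its fixed point lies in $O$ and satisfies the first-order condition for maximizing $u_0+w/N$ on $\{y:p\cdot y\le0\}$. The unique maximizer is therefore
$$y_0(p)+N^{-1}P_p\nabla w(y_0(p))+O(N^{-2}),$$
uniformly in $p$ and $w$.

Take the Pareto consumer whose utilities over net trades are $u_0+w_j/N$, $j\le r$. Give her an endowment large enough that all these maximizers are feasible. By concavity and the separation theorem, her maximal elements are exactly the maximizers of convex combinations of her utilities. So her excess demand is within $O(N^{-2})$ of the convex set $y_0(p)+C(p)/N$.

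The sum of $N$ copies is within $O(N^{-1})$ of $Ny_0(p)+C(p)$. Add $m$ classical consumers who generate $f-Ny_0$. For large $N$, the resulting excess demand is within $2\varepsilon$ of $\zeta$. ∎

Table 1 collects the results for continuous abstract excess demands.

| Consumers | Generated exactly | Uniform limits |
|---|---|---|
| Classical | A function plus finitely many rational edges | Exactly the zonoid-valued ones |
| Shafer | Zonotope-valued; a strictly larger class for $m\ge4$ | Exactly the zonoid-valued ones |
| Pareto | Not characterized here | All |

*Table 1: Disaggregation of Continuous Correspondences*

### 3.4 The Gale–Nikaido–Debreu Lemma and USC Selections

Existence theory needs only a well-behaved selection. One might therefore hope that every abstract excess demand at least *contains* the excess demand of an economy. For continuous correspondences this is so, by Debreu's theorem applied to a continuous selection. For usc correspondences it depends on the number of goods. Let $B$ denote the closed unit ball.

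**Proposition 7.** *If $m=2$, every abstract excess demand is generated by two classical consumers. If $m\ge3$, there are an abstract excess demand $\zeta$ and a number $c>0$ with the following properties.*

(i) *Suppose that the members of an economy have non-empty-valued excess demands obeying Walras' law and* (W), *and that $D(p)\subseteq\zeta(p)+cB$ on $\Pi$. Then $D$ has no selection with non-empty values and a closed graph. In particular, the economy is not a Shafer economy.*

(ii) *No economy in which every $d_i$ is an abstract excess demand satisfies $D(p)\subseteq\zeta(p)$ on $\Pi$, whatever the preferences of its members.*

*Proof of Proposition 7.* Let $m=2$, and let $w$ span $H$. For large $R$, the set $\zeta(p)+RL_pw$ consists of positive multiples of $L_pw$ for every $p$. By (1), this correspondence satisfies (V) with $v(p)=-w\cdot p$. The function $-RL_pw$ satisfies (V) with $v(p)=w\cdot p$. Lemma 1 gives the two consumers.

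Let $m\ge3$. Choose a compact, totally disconnected set $A$ of positive measure in the interior of $\Pi$; a product of fat Cantor sets will do. Let $T\subset H$ be a simplex of dimension $m-1$. Let $\gamma:\mathbb R\to T$ be continuous and periodic, and let it pass through every vertex of $T$. Define
$$\zeta(p)=\begin{cases}L_pT,&p\in A,\\[2pt] \{L_p\gamma(1/\operatorname{dist}(p,A))\},&p\notin A.\end{cases}$$
This is an abstract excess demand.

Every neighborhood of a point $a\in A$ contains a segment joining $a$ to a point outside $A$. Along it, $\operatorname{dist}(\cdot,A)$ takes all sufficiently small positive values. So for each vertex $t$ of $T$ there are prices $p_l\to a$ with
$$\zeta(p_l)=\{L_{p_l}t\}. \tag{5}$$

(i) A simplex of dimension at least two is not centrally symmetric. By compactness, there is $c>0$ such that no $L_pT$, $p\in\Pi$, is within $c$ of a centrally symmetric compact convex set.

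Suppose $D$ has a selection as described. By (5), for each $a\in A$ the set $D(a)$ has a point within $c$ of each vertex of $L_aT$. Also $D(a)\subseteq L_aT+cB$. So the closed convex hull of $D(a)$ is within $c$ of $L_aT$, and it is not a zonotope. Since $A$ has positive measure, this contradicts Proposition 1.

(ii) Suppose such an economy exists. Then $D$ is usc and convex-valued, so (5) gives $D=\zeta$. In particular, every $d_i$ is single-valued off $A$.

Every convex Minkowski summand of a simplex is a point or a homothetic copy of it (Schneider 2014, Section 3.2). So for each $a\in A$, some $d_i(a)$ has non-empty interior in $a^\perp$. Letting balls range over a countable base of $H$, we find a consumer $i$ and an open ball $B_0\subset H$ for which the closed set
$$A_0=\{a\in A:L_aB_0\subseteq d_i(a)\}$$
has positive measure.

Choose $0\neq w\in B_0$ and $t\ne1$ with $tw\in B_0$. Since $\dim H\ge2$, Fubini's theorem gives distinct $a,a'\in A_0$ with $a\cdot w=a'\cdot w$. Then $z=L_aw=L_{a'}w$ is non-zero, and both $z$ and $tz$ belong to $d_i(a)\cap d_i(a')$.

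For $r\in[a,a']$, both trades are affordable at $r$. The budget set at $r$ lies in the union of the budget sets at $a$ and $a'$. Hence $z,tz\in d_i(r)$, and so $r\in A$. The whole segment $[a,a']$ thus lies in $A$, contradicting total disconnectedness. ∎

The formula for $\zeta$ makes sense on the closed price simplex, where it satisfies the hypotheses of the GND lemma and has the continuous inclusion property. So with three or more goods, the lemma covers correspondences that cannot be reduced to economies of well-behaved consumers, even by passing to a selection.

## 4 Open Questions and Alternative Directions

The main open question is the exact description of aggregate excess demands that are usc but not continuous. Proposition 1 constrains their values outside a negligible set. On that set, individual demands need not lie on rays, and Lemma 2 is unavailable. A characterization would have to describe how the jumps of different consumers fit together.

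Two questions concern Table 1. With three goods the symmetry condition of Proposition 4 is vacuous, and we do not know whether Shafer economies and classical economies then generate the same continuous correspondences. We also do not know which continuous correspondences Pareto economies generate exactly.

Finally, one may ask what happens with infinitely many commodities. The proof of Proposition 1 is a covering argument in a finite-dimensional price space, and the form it should take beyond that setting remains to be found.
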